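# MatchCore: Lossless and Near-Optimal Preprocessing for Differentially Private Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The FriendlyCore paradigm of Tsfadia, Cohen, Kaplan, Mansour and Stemmer takes an algorithm that is private on well-behaved databases and makes it private on all databases. Its filter keeps every point that is close to a $1-\alpha$ fraction of the data. It raises the privacy parameter from $\varepsilon$ to $\gamma(e^\varepsilon-1)$, where $\gamma=1+1/(1-2\alpha)$.

We show that in the basic case $\alpha=0$ the transformation is free. A deterministic filter, $\mathsf{MatchCore}$, preserves the privacy parameters exactly, in both DP and zCDP, for every database size. For general $\alpha<1/2$ we achieve $\varepsilon+\gamma\ln\frac{1+e^\varepsilon}{2}$, and we prove that no filter achieves less than $\varepsilon+(\gamma-2)\ln\frac{1+e^\varepsilon}{2}$ for all predicates. For $\rho$-zCDP we show that the optimal parameter is $(\gamma\pm O(1))^2\rho$, using a rounding scheme that is stable with probability one. As an application, we cut the noise of FriendlyCore averaging by more than half.

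## 1 Introduction

Many private estimators have to summarize points that are expected to lie close together. The points may be samples, per-user gradients, or the outputs of a non-private algorithm on parts of the data. Differential privacy (DP) [DMNS06] must hold even when the points are far apart, and noise calibrated to that case can be much larger than typical inputs need.

Tsfadia et al. [TCKMS22] separate the two concerns. The designer proves privacy on well-behaved inputs only, and a generic filter extracts a well-behaved core from an arbitrary input. In this paper we ask how much privacy the filter must cost.

### 1.1 Our Framework

We use the following notions from [TCKMS22].

**Definition 1.1 (friendly and complete databases).** Let $f:\mathcal X^2\to\{0,1\}$, and call $z$ a *friend* of $x$ if $f(x,z)=1$. A database $\mathcal D$ is *$f$-friendly* if every $x,y\in\mathcal D$ have a common friend in $\mathcal X$. It is *$f$-complete* if $f(x,y)=1$ for all $x,y\in \mathcal D$.

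**Example 1.2 (points in $\mathbb R^d$).** Let $\mathsf{dist}_r(x,y)=1$ iff $\|x-y\|\le r$. The $\mathsf{dist}_r$-complete databases are those of diameter at most $r$. The $\mathsf{dist}_r$-friendly ones are those of diameter at most $2r$.

An algorithm is *$f$-friendly private* if it meets the privacy requirement on neighboring databases whose union is $f$-friendly. An element of a database of size $n$ is *$\alpha$-good* if it has at least $(1-\alpha)n$ friends there. For $0\le\alpha<1/2$ and $\varepsilon>0$, write

$$\gamma=1+\frac1{1-2\alpha}=\frac{2(1-\alpha)}{1-2\alpha},\qquad \ell=\ln\frac{1+e^\varepsilon}{2}\in[\varepsilon/2,\varepsilon].$$

The main result of [TCKMS22] has two versions.

- **DP (their Theorem 4.11).** A filter that keeps all $\alpha$-good elements turns friendly $(\varepsilon,\delta)$-DP into $\big(\gamma(e^\varepsilon-1),\,\gamma\delta e^{\varepsilon+\gamma(e^\varepsilon-1)}\big)$-DP.
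- **zCDP (their Theorem 4.8).** A second filter turns friendly $(\rho,\delta)$-zCDP into $(\rho+\rho_0,\delta+\delta_0)$-zCDP, for $\rho_0,\delta_0>0$. It keeps the good elements with high probability once $n\gtrsim\gamma^2\log(1/\delta_0)/\rho_0$.

For $\alpha=0$, which in particular leaves complete databases untouched, we remove the overhead from both versions.

**Theorem 1.3 (Lossless paradigm, informal).** There is a deterministic filter that keeps all $0$-good elements, turns friendly $(\varepsilon,\delta)$-DP into $(\varepsilon,\delta)$-DP, and turns friendly $(\rho,\delta)$-zCDP into $(\rho,\delta)$-zCDP.

The filter scans the pairs of elements in a fixed order, and deletes both members of a surviving pair if they are not friends. One extra input element can change many of the deleted pairs, but it changes the set of survivors by at most one element.

For $\alpha>0$ some loss is unavoidable, and we determine its leading term. The lower bounds below hold for a suitable predicate, with $\delta=0$.

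**Theorem 1.4 (Paradigm for DP, informal).** There is a filter that keeps all $\alpha$-good elements and turns friendly $(\varepsilon,\delta)$-DP into $\big(\varepsilon',\,\delta\frac{e^{\varepsilon'}-1}{e^\varepsilon-1}\big)$-DP, for $\varepsilon'=\varepsilon+\gamma\ell$. Every such filter has $\varepsilon'\ge\varepsilon+(\gamma-2)\ell$.

Both parameters improve on [TCKMS22] for every $\alpha$ and $\varepsilon$. The growth of $\varepsilon'$ in $\varepsilon$ drops from exponential to linear.

**Theorem 1.5 (Paradigm for zCDP, informal).** There is a filter that keeps all $\alpha$-good elements and turns friendly $\rho$-zCDP into $k^2\rho$-zCDP, for some $k<\gamma+3$. Every such filter has $k\ge\gamma-1$.

This filter needs no $\delta_0$, has no failure probability, and works for every $n$.

Both filters for $\alpha>0$ assign weights according to friend counts, round the weights to a subset, and then apply the matching filter. For DP we round independently, through a nonlinear function of the weights. For zCDP, independent rounding has the drawback that a tiny change in the weights can flip every coin. We therefore compare the weights with a random permutation of fixed thresholds. The subsets obtained from neighboring inputs can then be coupled so that they *always* differ in at most $k$ elements.

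### 1.2 Example Applications

**Private averaging.** The averaging algorithm of [TCKMS22] calibrates its noise to $2r$ on inputs of diameter $r$, because its core is only known to be friendly. Our core is complete, so $r$ suffices. The required database size also drops from order $\log(1/\delta)/\rho$ to order $\sqrt{\log(1/\delta)/\rho}$.

**Clustering and covariance estimation.** The friendly aggregators of [TCKMS22] for $k$-tuples and for covariance matrices can now run with the entire privacy budget. See Section 6.

### 1.3 Related Work

FriendlyCore and its variants are used in recent work on anisotropic mean estimation [DJYZZ24], Markov chains [GGU26] and user-level optimization [Low26]. Related stable weightings appear in [AL22, BHS23]. We know of no earlier improvement to the general transformation.

Borgs et al. [BCSZ18] extend any pure $\varepsilon$-DP algorithm from a subset of inputs at cost $2\varepsilon$, with no efficiency guarantee. Preprocessing by a stable map goes back to [McS09, BBDS13]. Aden-Ali et al. [ASSSU26] recently gave a stable projection onto bounded-degree graphs, at an additive cost in $(\varepsilon,\delta)$.

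The combinatorial fact behind our matching filter is classical: removing a vertex changes a greedy matching along one alternating path [KVV90, BM08]. In privacy, this kind of argument has been used to release degree distributions [DLL16] and the sizes of matchings and vertex covers [BGM22], including for the conflict graph of a database [MGHK25]. Cancelling disagreeing pairs is the idea of the Boyer–Moore majority vote [BM91]. The existence of a nonexpansive map onto the cliques of a graph also follows from the theory of median graphs [Ban84]. Our contribution in Theorem 1.3 is to use the unmatched elements themselves as the core.

Our weights adapt those of [TCKMS22]. The nonlinear rounding function resembles the one used for private partition selection [DVGM22]. Permuted thresholds are a form of Latin hypercube sampling [MBC79], and the cyclic shift in our analysis is the standard way to relate excedances and weak excedances of permutations. To our knowledge, the coupling lemma and Theorems 1.4 and 1.5 are new.

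## 2 Preliminaries

### 2.1 Notation

A database is a finite, possibly empty, sequence $\mathcal D=(x_1,\dots,x_n)$ over $\mathcal X$. For $S\subseteq[n]$, the sub-database $\mathcal D_S=(x_i)_{i\in S}$ inherits its order from $\mathcal D$. We write $\mathcal D_{-j}=\mathcal D_{[n]\setminus\{j\}}$ and call $\mathcal D$ and $\mathcal D_{-j}$ *neighboring*. When comparing them, we index the elements of $\mathcal D_{-j}$ by their positions in $\mathcal D$. We write $\mathrm{clip}_m(a)=\min\{m,\max\{0,a\}\}$.

For distributions $\mu,\mu'$ on the subsets of a finite set, $W_\infty(\mu,\mu')$ is the least $k$ for which some coupling $(S,S')$ satisfies $|S\triangle S'|\le k$ with probability one. Gluing couplings shows that $W_\infty$ obeys the triangle inequality.

### 2.2 Zero-Concentrated Differential Privacy (zCDP)

The Rényi divergence of order $\tau>1$ is $D_\tau(P\|Q)=\frac1{\tau-1}\ln\int P^\tau Q^{1-\tau}$.

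**Definition 2.1 ([BS16]).** Write $P\approx_\rho Q$ if $D_\tau(P\|Q)$ and $D_\tau(Q\|P)$ are at most $\rho\tau$ for all $\tau>1$. Write $P\approx_{\rho,\delta}Q$ if this holds after conditioning each side on an event of probability at least $1-\delta$. An algorithm is *$\rho$-zCDP*, or *$(\rho,\delta)$-zCDP*, if its output distributions on neighboring databases satisfy the corresponding relation.

### 2.3 Differential Privacy (DP)

**Definition 2.2 ([DMNS06]).** Write $P\approx^{\rm DP}_{\varepsilon,\delta}Q$ if $P(T)\le e^\varepsilon Q(T)+\delta$ and $Q(T)\le e^\varepsilon P(T)+\delta$ for all events $T$. An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions on neighboring databases satisfy this relation. We omit $\delta$ when it is zero.

### 2.4 Properties of zCDP

**Fact 2.3 ([BS16]).**

1. *Group privacy.* If $\mathsf A$ is $\rho$-zCDP and $\mathcal D,\mathcal D'$ differ by at most $k$ insertions and deletions, then $\mathsf A(\mathcal D)\approx_{k^2\rho}\mathsf A(\mathcal D')$.
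2. *Quasi-convexity.* For every probability vector $(c_i)$, we have $D_\tau(\sum_i c_iP_i\|\sum_i c_iQ_i)\le\max_iD_\tau(P_i\|Q_i)$.
3. *Gaussians.* $D_\tau(\mathcal N(0,\sigma^2)\|\mathcal N(\Delta,\sigma^2))=\tau\Delta^2/(2\sigma^2)$.

## 3 Friendly Differential Privacy

Let $\approx$ be any reflexive, symmetric relation on distributions, such as those of Section 2.

**Definition 3.1.** An algorithm $\mathsf A$ is *$\approx$-private* if $\mathsf A(\mathcal D)\approx\mathsf A(\mathcal D')$ for all neighboring $\mathcal D,\mathcal D'$. It is *$f$-friendly $\approx$-private* if this holds whenever $\mathcal D\cup\mathcal D'$ is $f$-friendly. It is *$\approx$-private on $g$-complete databases* if this holds whenever $\mathcal D\cup\mathcal D'$ is $g$-complete.

We make no assumption on $f$. We associate two symmetric predicates with it:

- $f^*(x,y)=1$ iff $x$ and $y$ have a common friend in $\mathcal X$;
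- $f^\circ(x,y)=1$ iff $x$ and $y$ have a common friend in $\{x,y\}$.

A database is $f$-friendly exactly when it is $f^*$-complete. Since $f^\circ\le f^*$, an $f$-friendly private algorithm is private on both $f^*$-complete and $f^\circ$-complete databases. If $f$ is reflexive and symmetric, then $f^\circ=f$.

## 4 From Friendly to Standard Differential Privacy

A *filter* is a possibly randomized map that sends each database to a sub-database, its *core*. We use the utility requirement of [TCKMS22], who call such filters complete.

**Definition 4.1.** For $\mathcal D=(x_1,\dots,x_n)$, let $d_i=\sum_{j=1}^nf(x_i,x_j)$. A filter is *$(f,\alpha)$-preserving* if, for every $\mathcal D$, it keeps all $x_i$ with $d_i\ge(1-\alpha)n$ with probability one.

### 4.1 Matching Filter

> **Algorithm 4.2 ($\mathsf{MatchCore}$).**
>
> *Input:* A database $\mathcal D=(x_1,\dots,x_n)$ and a symmetric predicate $g$.
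>
> *Operation:*
> 1. Let $U=U_0=\{i:g(x_i,x_i)=1\}$.
> 2. For each pair $i<j$, in lexicographic order: if $i,j\in U$ and $g(x_i,x_j)=0$, remove both $i$ and $j$ from $U$.
> 3. Output $\mathcal D_U$.

**Lemma 4.3.** $\mathsf{MatchCore}(\cdot,g)$ has the following properties.

1. *Completeness:* the core is $g$-complete.
2. *Stability:* the cores of neighboring databases are equal or neighboring.
3. *Utility:* every $i\in U_0$ with $g(x_i,x_j)=1$ for all $j\in U_0$ is kept. Moreover, if deleting some $s$ elements makes $\mathcal D$ $g$-complete, then at most $2s$ elements are removed.

*Proof.* Two survivors were both in $U$ when their pair was scanned, so they satisfy $g$. Together with Step 1, this gives completeness.

For stability, view the run on $\mathcal D_{-j}$ as Step 2 on $\mathcal D$, started from $U_0\setminus\{j\}$. Pairs containing $j$ then have no effect, and the other pairs appear in the same order. The two runs thus start from sets that differ in at most one index and scan the same pairs. We show that each scan preserves this property.

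Equal sets remain equal. Suppose the two sets are $V$ and $V\cup\{a\}$, in either order, with $a\notin V$, and that the scanned pair $e$ violates $g$.

- If $e\subseteq V$, it is removed from both sets, which still differ only in $a$.
- If $e=\{a,b\}$ with $b\in V$, the sets become $V$ and $V\setminus\{b\}$.
- Otherwise, neither set changes.

This proves stability.

The first utility claim is immediate from Step 2. For the second, the removed singletons and pairs are disjoint, and each contains one of the $s$ elements. ∎

### 4.2 Weighted Filters

When $\alpha>0$, a good element could be matched with an outlier and lost. To prevent this, we first remove the elements that have few friends.

Fix $0\le\alpha<1/2$ and a cutoff $\beta\in[\alpha,1/2]$. Our main theorems use $\beta=\alpha$, and Section 4.7 uses $\beta=1/2$. Define

$$\lambda=\frac1{1-\alpha-\beta},\qquad w_i=\mathrm{clip}_1\big(\lambda(d_i/n-\beta)\big).\tag{1}$$

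**Lemma 4.4.**

1. If $\{i:w_i=1\}\subseteq S\subseteq\{i:w_i>0\}$, then $\mathsf{MatchCore}(\mathcal D_S,f^*)$ keeps every $\alpha$-good element of $\mathcal D$.
2. If $w$ and $w'$ are the weights of $\mathcal D$ and $\mathcal D_{-j}$, then $\sum_{i\ne j}|w_i-w_i'|\le\lambda(1-\alpha)$.

*Proof.* A good $x_i$ has $w_i=1$, so $i\in S$. Every $j\in S$ has $d_j>\alpha n$. Hence $d_i+d_j>n$, and $x_i,x_j$ have a common friend. This includes the case $j=i$, so Lemma 4.3(3) gives Item 1.

For Item 2, let $|\mathcal D|=n+1$. We may assume $n\ge1$. Fix $i\neq j$, and let $u$ and $u'$ be the fractions of elements that are friends of $x_i$ in $\mathcal D$ and in $\mathcal D_{-j}$. With $b=f(x_i,x_j)$ we have $(n+1)u=nu'+b$, that is,

$$u-u'=(b-u)/n.$$

If $b=0$, then $u\le u'$, so the weight changes only if $u<1-\alpha$. If $b=1$, then $u\ge u'$, so the weight changes only if $u>\beta\ge\alpha$. In both cases, a change implies $|b-u|\le1-\alpha$. Therefore $|w_i-w_i'|\le\lambda(1-\alpha)/n$, and we sum over the $n$ indices. ∎

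We round the weights in two ways. The first does not depend on the privacy parameters.

> **Algorithm 4.5 ($\mathsf{PermCore}$).**
>
> *Input:* A database $\mathcal D$ of size $n$, a predicate $f$, and parameters $\alpha,\beta$.
>
> *Operation:*
> 1. Compute the weights (1), and draw a uniformly random permutation $\pi$ of $[n]$.
> 2. Let $S=\{i:\pi(i)\le nw_i\}$.
> 3. Output $\mathsf{MatchCore}(\mathcal D_S,f^*)$.

The second uses the function $q:[0,1]\to[0,1]$ defined by

$$q(w)=\frac{e^{2\ell w}-1}{e^\varepsilon-1}\quad(w\le1/2),\qquad q(w)=1-q(1-w)\quad(w>1/2).$$

It satisfies $q(0)=0$, $q(1/2)=1/2$ and $q(1)=1$.

> **Algorithm 4.6 ($\mathsf{RampCore}$).**
>
> *Input:* A database $\mathcal D$ of size $n$, a predicate $f$, and parameters $\alpha,\beta$ and $\varepsilon>0$.
>
> *Operation:*
> 1. Compute the weights (1).
> 2. Put each $i\in[n]$ in $S$ independently with probability $q(w_i)$.
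> 3. Output $\mathsf{MatchCore}(\mathcal D_S,f^*)$.

By Lemma 4.4(1), both filters are $(f,\alpha)$-preserving.

### 4.3 Lossless Paradigm

**Theorem 4.7 (Lossless paradigm).** Let $g$ be symmetric, and let $\mathsf A$ be $\approx$-private on $g$-complete databases. Then $\mathsf A(\mathsf{MatchCore}(\cdot,g))$ is $\approx$-private.

In particular, for every predicate $f$, the filter $\mathsf{MatchCore}(\cdot,f^\circ)$ turns $f$-friendly $(\varepsilon,\delta)$-DP into $(\varepsilon,\delta)$-DP, and $f$-friendly $(\rho,\delta)$-zCDP into $(\rho,\delta)$-zCDP, for all $\varepsilon,\rho,\delta\ge0$. This filter is $(f,0)$-preserving.

*Proof.* Let $\mathcal C,\mathcal C'$ be the cores of neighboring databases. If they are equal, so are the output distributions. Otherwise they are neighboring, by Lemma 4.3(2). Their union then has the same elements as the larger core, which is $g$-complete. Hence $\mathsf A(\mathcal C)\approx\mathsf A(\mathcal C')$.

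For the last claim, let $x_i$ be $0$-good. Then $f(x_i,x_i)=1$, so $i\in U_0$. For every $j\in U_0$ we have $f(x_i,x_j)=f(x_j,x_j)=1$, so $f^\circ(x_i,x_j)=1$. By Lemma 4.3(3), $x_i$ is kept. ∎

### 4.4 Paradigm for zCDP

**Theorem 4.8 (Paradigm for zCDP).** If $\mathsf A$ is $f$-friendly $\rho$-zCDP, then $\mathsf A(\mathsf{PermCore}(\cdot,f,\alpha,\beta))$ is $k^2\rho$-zCDP, where

$$k=2+\lceil\lambda\beta\rceil+\lceil\lambda(1-\beta)\rceil.$$

For $\beta=\alpha$ we have $k=2\lceil\gamma/2\rceil+1<\gamma+3$.

The proof rests on the following lemma, proved in Appendix A.1. For a finite set $I$, an integer $m\ge|I|$ and $t\in\{0,\dots,m\}^I$, let $\mu(I,m,t)$ be the distribution of $\{i\in I:\pi(i)\le t_i\}$, where $\pi:I\to[m]$ is a uniformly random injection.

**Lemma 4.9 (Coupling).** If $t,t'\in\{0,\dots,m\}^I$ satisfy $t_i'-t_i\in\{0,1\}$ for all $i$, then $W_\infty\big(\mu(I,m,t),\mu(I,m,t')\big)\le1$.

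*Proof of Theorem 4.8.* Let $|\mathcal D|=n+1$, $\mathcal D'=\mathcal D_{-j}$ and $I=[n+1]\setminus\{j\}$. Let $S$ and $S'$ be the sets from Step 2 of the two runs. We first show that their distributions are at $W_\infty$ distance at most $k$. This is trivial for $n=0$, so assume $n\ge1$.

For $i\in I$, let $d_i$ and $d_i'$ be the friend counts in $\mathcal D$ and $\mathcal D'$. Put

$$a_i=\lambda\big(d_i-\beta(n+1)\big),\quad a_i'=\lambda(d_i'-\beta n),\quad t_i=\lfloor\mathrm{clip}_{n+1}(a_i)\rfloor,\quad t_i'=\lfloor\mathrm{clip}_n(a_i')\rfloor.$$

Then $S\setminus\{j\}\sim\mu(I,n+1,t)$ and $S'\sim\mu(I,n,t')$. Since $a_i-a_i'\in\{-\lambda\beta,\lambda(1-\beta)\}$ and $\lambda(1-\beta)\ge1$, we have

$$-\lambda\beta\le\mathrm{clip}_{n+1}(a_i)-\mathrm{clip}_n(a_i')\le\lambda(1-\beta).$$

Consequently, $-\lceil\lambda\beta\rceil\le t_i-t_i'\le\lceil\lambda(1-\beta)\rceil$. We pass from $S$ to $S'$ in three steps.

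1. Dropping $j$ from $S$ costs at most $1$.
2. Starting from the coordinatewise minimum of $t$ and $t'$, we reach $t$ by adding at most $\lceil\lambda(1-\beta)\rceil$ vectors from $\{0,1\}^I$. We reach $t'$ by adding at most $\lceil\lambda\beta\rceil$ such vectors. By Lemma 4.9, passing from $\mu(I,n+1,t)$ to $\mu(I,n+1,t')$ costs at most $k-2$.
3. A uniform injection $I\to[n+1]$ misses exactly one value. If some index is mapped to $n+1$, give it the missing value instead. Every bijection $I\to[n]$ has exactly $n+1$ preimages under this operation, so the result is uniform. At most one index is affected. Thus passing from $\mu(I,n+1,t')$ to $\mu(I,n,t')$ costs at most $1$.

Hence there is a coupling with $|S\triangle S'|\le k$ always. By Theorem 4.7, the algorithm $\mathsf A'=\mathsf A(\mathsf{MatchCore}(\cdot,f^*))$ is $\rho$-zCDP. Group privacy gives $\mathsf A'(\mathcal D_S)\approx_{k^2\rho}\mathsf A'(\mathcal D_{S'})$ for each fixed outcome of the coupling. Quasi-convexity extends this to the mixtures.

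Finally, for $\beta=\alpha$ we have $\lambda(1-\beta)=\gamma/2$ and $\lambda\beta=\gamma/2-1$. ∎

### 4.5 Paradigm for DP

**Theorem 4.10 (Paradigm for DP).** Let $\varepsilon>0$ and $\delta\ge0$. If $\mathsf A$ is $f$-friendly $(\varepsilon,\delta)$-DP, then $\mathsf B=\mathsf A(\mathsf{RampCore}(\cdot,f,\alpha,\beta,\varepsilon))$ is $(\varepsilon',\delta')$-DP, where

$$\varepsilon'=\varepsilon+2\lambda(1-\alpha)\ell,\qquad\delta'=\delta\,\frac{e^{\varepsilon'}-1}{e^\varepsilon-1}.$$

For $\beta=\alpha$ we have $\varepsilon'=\varepsilon+\gamma\ell$.

The function $q$ is chosen to make the next lemma hold. We prove it in Appendix A.2.

**Lemma 4.11.** Let $h:2^{[n]}\to[0,\infty)$ satisfy $h(S)\le e^\varepsilon h(S')$ whenever $|S\triangle S'|=1$. For $w\in[0,1]^n$, let $H(w)=\mathbb E\,h(S)$, where each $i$ lies in $S$ independently with probability $q(w_i)$. If $w$ and $w'$ differ only in coordinate $i$, then

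$$H(w)\le \exp\big(\min\{\varepsilon,\;2\ell|w_i-w_i'|\}\big)\,H(w').$$

*Proof of Theorem 4.10.* By Theorem 4.7, $\mathsf A'=\mathsf A(\mathsf{MatchCore}(\cdot,f^*))$ is $(\varepsilon,\delta)$-DP. Fix $\mathcal D$, $\mathcal D'=\mathcal D_{-j}$ and an event $T$. Put

$$c=\frac{\delta}{e^\varepsilon-1},\qquad h(S)=\Pr[\mathsf A'(\mathcal D_S)\in T]+c.$$

Since $\delta+c=e^\varepsilon c$, the function $h$ satisfies the hypothesis of Lemma 4.11.

Let $w$ and $w'$ be the weights of $\mathcal D$ and $\mathcal D'$, with $w'_j=0$. Then $H(w)=\Pr[\mathsf B(\mathcal D)\in T]+c$ and $H(w')=\Pr[\mathsf B(\mathcal D')\in T]+c$. Change $w$ into $w'$ one coordinate at a time. Coordinate $j$ costs a factor of at most $e^\varepsilon$. By Lemma 4.4(2), the others together cost at most $e^{2\ell\lambda(1-\alpha)}$. Thus $H(w)\le e^{\varepsilon'}H(w')$, which reads

$$\Pr[\mathsf B(\mathcal D)\in T]\le e^{\varepsilon'}\Pr[\mathsf B(\mathcal D')\in T]+(e^{\varepsilon'}-1)c.$$

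Changing $w'$ into $w$ gives the reverse inequality. ∎

### 4.6 Comparison Between the Paradigms

For $\alpha=0$, Theorem 4.7 is the best possible. Indeed, when $f\equiv1$, a preserving filter must return its input.

For DP, Theorem 4.10 with $\beta=\alpha$ improves both parameters of [TCKMS22, Theorem 4.11]. Both $\varepsilon$ and $2\ell$ are smaller than $e^\varepsilon-1$, and $\gamma\ge2$. Hence $\varepsilon'<\gamma(e^\varepsilon-1)$. Using $e^{\varepsilon'}-1\le\varepsilon'e^{\varepsilon'}$, we also get $\delta'\le\gamma\delta e^{\varepsilon'}$. For example, at $\alpha=0.1$:

| $\varepsilon$ | [TCKMS22] | Theorem 4.10 | Lower bound (Theorem 5.1) |
|---|---|---|---|
| 1 | 3.87 | 2.40 | 1.15 |
| 4 | 120.6 | 11.5 | 4.83 |

For zCDP with $\alpha>0$, Theorem 4.8 and the earlier theorem are incomparable. The earlier loss is additive, which is preferable when $n$ is large and $\delta_0>0$ is acceptable. Ours is multiplicative, but it holds for every $n$, with $\delta_0=0$ and no failure probability. Section 5 shows that a multiplicative loss is necessary under these requirements.

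### 4.7 Computation Efficiency

The filter $\mathsf{MatchCore}(\cdot,f^\circ)$ evaluates $f$ at most $O(n^2)$ times. The two weighted filters also evaluate $f^*$ at most $O(n^2)$ times. This is easy in a normed space, where $\mathsf{dist}_r^*=\mathsf{dist}_{2r}$, but it may be hard for a general predicate.

In that case, take $\beta=1/2$. Every element of $\mathcal D_S$ then has more than $n/2$ friends in $\mathcal D$. So $\mathcal D_S$ is already $f$-friendly, and Step 3 can be skipped. Using only evaluations of $f$, Theorems 4.8 and 4.10 then give $k=2\lceil\gamma\rceil$ and $\varepsilon'=\varepsilon+2\gamma\ell$.

## 5 Lower Bounds

The following theorem applies to all preserving filters, regardless of running time. The filter may depend on $f$, $\alpha$ and the privacy parameter.

**Theorem 5.1.** There is a reflexive predicate $f$ on a countable domain such that the following holds for every $\alpha\in(0,1/2)$, all $\varepsilon,\rho>0$, and every $(f,\alpha)$-preserving filter $\mathsf F$.

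1. If $\mathsf A\circ\mathsf F$ is $\varepsilon'$-DP for every $f$-friendly $\varepsilon$-DP algorithm $\mathsf A$, then $\varepsilon'\ge\varepsilon+(\gamma-2)\ell$.
2. If $\mathsf A\circ\mathsf F$ is $\rho'$-zCDP for every $f$-friendly $\rho$-zCDP algorithm $\mathsf A$, then $\rho'\ge(\gamma-1)^2\rho$.

The idea is to build a database of size $n$ from which about $n/(\gamma-2)$ insertions can force the filter to keep any prescribed subset of the original elements, and no others.

*Proof.* **The predicate.** For even $n$, let $\mathcal X_n$ consist of elements $x_1,\dots,x_n$, split into equal halves $X_0$ and $X_1$, together with elements $y_S^0,y_S^1,v_S$ for each $S\subseteq[n]$. Define the friend sets $N(x)=\{z:f(x,z)=1\}$ by

$$N(x_i)=X_b\cup\{v_S:i\in S\}\ \text{ for }x_i\in X_b,\qquad N(y_S^b)=X_{1-b}\cup\{v_S,y_S^b\},\qquad N(v_S)=\mathcal X_n.$$

The domain is the disjoint union of the sets $\mathcal X_n$.

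Fix $n$, and put $r=\lceil((1/2-\alpha)n+2)/\alpha\rceil$ and $R=r+2$. Then

$$n/2+r\ge(1-\alpha)(n+R),\qquad\lim_{n\to\infty}\frac nR=\frac{2\alpha}{1-2\alpha}=\gamma-2.\tag{2}$$

Let $\mathcal D=(x_1,\dots,x_n)$. Obtain $\mathcal D^S$ from $\mathcal D$ by appending $y_S^0$, $y_S^1$ and $r$ copies of $v_S$. This takes $R$ insertions.

**All cores are friendly.** Consider the algorithm that reports whether its input is $f$-friendly. It is $f$-friendly private with parameter zero, so its composition with $\mathsf F$ is $\varepsilon'$-DP or $\rho'$-zCDP, respectively. Under either notion, the output distributions on all databases have the same null events. The core of the empty database is friendly. Hence every core is friendly with probability one.

**The core of $\mathcal D^S$ is forced.** By (2), all $R$ appended elements are good in $\mathcal D^S$, and so is every $x_i$ with $i\in S$. These elements are kept. If $i\notin S$ and $x_i\in X_b$, then $N(x_i)\cap N(y_S^b)=\emptyset$, so $x_i$ is removed.

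For a database $\mathcal C$, let $I(\mathcal C)=\{i:x_i\text{ occurs in }\mathcal C\}$, and let $\nu(\mathcal C)$ count its entries outside $\{x_1,\dots,x_n\}$. We have shown that the core of $\mathcal D^S$ has $I=S$ and $\nu=R$. Every core of $\mathcal D$ has $\nu=0$. One insertion or deletion changes either $I$ by at most one index or $\nu$ by one, but not both.

**Item 1.** Let $\mathsf A(\mathcal C)$ release two things:

- the indicator vector of $I(\mathcal C)$, with each bit flipped independently with probability $1/(1+e^\varepsilon)$;
- the integer $\nu(\mathcal C)+Z$, where $\Pr[Z=z]=c\,e^{-\varepsilon|z|}$ and $c$ is the normalizing constant.

This algorithm is $\varepsilon$-DP. On input $\mathcal D$, the algorithm $\mathsf A\circ\mathsf F$ produces some bit vector $o$ with probability at least $2^{-n}$. It therefore outputs $(o,0)$ with probability at least $c\,2^{-n}$.

Take $S=\{i:o_i=0\}$. On input $\mathcal D^S$, the output $(o,0)$ requires all $n$ bits to flip and $Z=-R$. Its probability is $c\,(1+e^\varepsilon)^{-n}e^{-\varepsilon R}$. Comparing the two probabilities gives $R\varepsilon'\ge R\varepsilon+n\ell$. Divide by $R$ and let $n\to\infty$.

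**Item 2.** Choose $S_0$ with $p=\Pr[I(\mathsf F(\mathcal D))=S_0]>0$, and let $S=[n]\setminus S_0$. With $\sigma^2=1/(2\rho)$, the algorithm

$$\mathsf A(\mathcal C)=|I(\mathcal C)\triangle S_0|+\nu(\mathcal C)+\mathcal N(0,\sigma^2)$$

is $\rho$-zCDP. Let $P$ and $Q$ be the output distributions of $\mathsf A\circ\mathsf F$ on $\mathcal D$ and $\mathcal D^S$. Then $P\ge p\cdot\mathcal N(0,\sigma^2)$ as measures, and $Q=\mathcal N(n+R,\sigma^2)$. By Fact 2.3,

$$\tau\rho'R^2\ge D_\tau(P\|Q)\ge\tau\rho(n+R)^2+\frac{\tau}{\tau-1}\ln p.$$

Dividing by $\tau$ and letting $\tau\to\infty$ gives $\rho'\ge(1+n/R)^2\rho$. Now let $n\to\infty$. ∎

**Remark 5.2 (symmetric predicates).** The leading terms persist for a symmetric predicate. Redefine $N(v_S)=\{x_i:i\in S\}\cup\{y_S^0,y_S^1,v_S\}$, and add all elements $y^{1-b}_{S'}$ to $N(x_i)$ for $x_i\in X_b$. The copies of $v_S$ may no longer be good, but the core of $\mathcal D^S$ still has $I=S$. Omitting $\nu$ from the two algorithms gives $\varepsilon'\ge(\gamma-2)\ell$ and $\rho'\ge(\gamma-2)^2\rho$.

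## 6 Applications

### 6.1 Averaging

We use the algorithm $\mathsf{FriendlyAvg}(\mathcal C,\rho,\delta,s)$ of [TCKMS22]. With $\rho_1=0.1(1-\delta)\rho$, it draws

$$\hat n=|\mathcal C|-\sqrt{\ln(1/\delta)/\rho_1}-1+\mathcal N\big(0,1/(2\rho_1)\big).$$

It aborts if $\mathcal C$ is empty or $\hat n\le0$. Otherwise it outputs the average of $\mathcal C$ plus $\mathcal N(0,\sigma^2I_d)$, where $\sigma=2s/(\hat n\sqrt{1.8\rho})$. By their Claim 3.4, it is $\mathsf{dist}_s$-friendly $(\rho,\delta)$-zCDP.

**Theorem 6.1.** The algorithm $\mathsf{FriendlyAvg}(\mathsf{MatchCore}(\mathcal D,\mathsf{dist}_r),\rho,\delta,r/2)$ is $(\rho,\delta)$-zCDP. Suppose that $\mathcal D$ has diameter at most $r$ and size

$$n\ge2+2\big(\sqrt{\ln(1/\delta)}+\sqrt{\ln(1/\eta)}\big)/\sqrt{\rho_1}.$$

Then with probability at least $1-\eta$ we have $\hat n\ge n/2$, and the output is the average of $\mathcal D$ plus Gaussian noise with $\sigma=r/(\hat n\sqrt{1.8\rho})$.

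*Proof.* Taking midpoints shows that a $\mathsf{dist}_r$-complete database is $\mathsf{dist}_{r/2}$-friendly. Privacy therefore follows from Theorem 4.7. If $\mathcal D$ has diameter at most $r$, its core is $\mathcal D$. The bound on $\hat n$ is the standard Gaussian tail bound. ∎

The end-to-end algorithm of [TCKMS22] uses $\sigma=2r/(\hat n\sqrt{1.62\rho})$. For large $n$, this is about $2.1$ times our value.

### 6.2 Clustering and Covariance Estimation

The $k$-tuple clustering algorithm of [TCKMS22] gives half of its budget $(\rho,\delta)$ to the outer filter and half to a friendly aggregator. By Theorem 4.7, the aggregator can have the whole budget. Likewise, their friendly $(\varepsilon,\delta)$-DP aggregator for covariance matrices becomes $(\varepsilon,\delta)$-DP, in place of $\big(2(e^\varepsilon-1),\,2\delta e^{\varepsilon+2(e^\varepsilon-1)}\big)$-DP. In both cases privacy refers to the database of tuples or matrices, and complete databases reach the aggregator unchanged.

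## 7 Conclusion

Friendly privacy can be converted to standard privacy at no cost, if only the elements that are friends with everyone must be kept. If all $\alpha$-good elements must be kept, the optimal worst-case parameters satisfy

$$\varepsilon+(\gamma-2)\ell\le\varepsilon'\le\varepsilon+\gamma\ell,\qquad(\gamma-1)^2\rho\le\rho'<(\gamma+3)^2\rho.$$

The ratios of the upper to the lower bounds tend to one as $\alpha\to1/2$, uniformly in the privacy parameter. We leave the remaining additive gaps open. In particular, we do not know whether the overhead tends to zero as $\alpha\to0^+$.

## A Missing Proofs

### A.1 Proving Lemma 4.9

We couple two uniform injections $\pi,\pi':I\to[m]$ so that $S=\{i:\pi(i)\le t_i\}$ and $S'=\{i:\pi'(i)\le t_i'\}$ differ in at most one index. We use induction on $|I|$, for all $m\ge|I|$ at once. The case $I=\emptyset$ is trivial.

*Case 1: some $i$ has $t_i=t_i'$.* Draw $s\in[m]$ uniformly, and set $\pi(i)=\pi'(i)=s$. Then $i$ lies in both sets or in neither.

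Given $s$, the rest of each injection must be a uniform injection from $I\setminus\{i\}$ to $[m]\setminus\{s\}$. Identify the latter set with $[m-1]$, preserving order. The thresholds of an index $j\ne i$ become

$$\tilde t_j=|[t_j]\setminus\{s\}|,\qquad\tilde t_j'=|[t_j']\setminus\{s\}|.$$

They lie in $\{0,\dots,m-1\}$ and satisfy $\tilde t_j'-\tilde t_j\in\{0,1\}$. For each $s$, the induction hypothesis couples the remaining values so that at most one index differs.

*Case 2: $t_i'=t_i+1$ for all $i$.* Draw $\pi$ uniformly. Let $\pi'(i)=\pi(i)+1$ if $\pi(i)<m$, and let $\pi'(i)=1$ if $\pi(i)=m$. This composes $\pi$ with a permutation of $[m]$, so $\pi'$ is uniform. Whenever $\pi(i)<m$, we have $\pi(i)\le t_i$ if and only if $\pi'(i)\le t_i'$. At most one index has $\pi(i)=m$, so $|S\triangle S'|\le1$. ∎

### A.2 Proving Lemma 4.11

If $h$ vanishes on some set, then it vanishes everywhere and there is nothing to prove. So assume $h>0$.

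Fix all coordinates except $i$. Let $a=\mathbb E\,h(S\setminus\{i\})$ and $b=\mathbb E\,h(S\cup\{i\})$. These do not depend on $w_i$, and $e^{-\varepsilon}\le a/b\le e^\varepsilon$. Writing $q=q(w_i)$, we have

$$H=(1-q)a+qb.$$

Both $H(w)$ and $H(w')$ lie between $a$ and $b$, so their ratio is at most $e^\varepsilon$.

For the other bound, put $\theta=\min\{q,1-q\}$. Since $|b-a|\le(e^\varepsilon-1)\min\{a,b\}$, we have

$$H\ge\min\{a,b\}+\theta|b-a|\ge|b-a|\Big(\theta+\frac1{e^\varepsilon-1}\Big).$$

Differentiating the two branches of $q$ shows that it is continuously differentiable, with

$$q'(w_i)=2\ell\Big(\theta+\frac1{e^\varepsilon-1}\Big).$$

Therefore $|\partial H/\partial w_i|=q'(w_i)\,|b-a|\le2\ell H$. So $\ln H$ is $2\ell$-Lipschitz in $w_i$, as required. ∎
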